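# Understanding the Scaling Law of Two-Layer Neural Networks with Smooth Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the best $L^2$ error of a two-layer network decreases with the number $N$ of hidden units when the target is one fixed function. The target may be any bounded subanalytic function, a class that includes splines, indicators of semialgebraic sets and the outputs of the usual deep networks. The error is $N^{-\gamma+o(1)}$, and $\gamma$ is rational or infinite. The exponent is the same for logistic, tanh, arctan, softplus, SiLU and GELU units, and it does not improve if every unit may choose its own arbitrary activation function. This is proved for targets supported inside the domain, and for general targets on all but countably many cubes of a concentric family. For every spline on a convex domain, $\gamma$ is given by an explicit local formula. It is infinite exactly when the spline obeys a continuity restriction, and logistic networks then converge at a root-exponential rate.

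## 1 Introduction

Huang (2025) proposed reading a two-layer network with smooth units as a spline. In that picture the units create knots, and the polynomial pieces are tied together by a "smooth-continuity restriction". Most piecewise functions do not satisfy such a restriction, although wide networks approximate all of them. This paper finds the number of units that a given piecewise function requires, and shows that the choice among the usual smooth activation functions has no effect on the exponent.

### 1.1 Problem Description

Let $U\subset\mathbb R^n$ be bounded and open, with $n\ge2$. For an activation function $\sigma$, write
$$E_N^\sigma(f,U)=\inf\Big\|f-\sum_{j=1}^Nc_j\sigma(w_j\cdot x+b_j)\Big\|_{L^2(U)},\tag{1.1}$$
with no bound on the parameters. As a benchmark, write
$$E_N^*(f,U)=\inf\Big\|f-\sum_{j=1}^Ng_j(w_j\cdot x)\Big\|_{L^2(U)},\tag{1.2}$$
where the $g_j$ are arbitrary continuous functions. Each term is called a *ridge function*. Thus $E_N^*\le E_N^\sigma$ for every continuous $\sigma$, even one designed for $f$.

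We ask three questions about a fixed $f$. Does the error follow a power law? Does the exponent depend on $\sigma$? Which feature of $f$ determines it?

For bounded subanalytic $f$, theorems 3 and 4 give
$$E_N^\sigma(f,U)=N^{-\gamma+o(1)},\qquad E_N^*(f,U)=N^{-\gamma+o(1)},\tag{1.3}$$
with one exponent $\gamma\in\mathbb Q\cup\{\infty\}$. When $\gamma=\infty$, equation 1.3 means decay faster than every power. For a spline, theorem 5 gives
$$\gamma=\min\frac{\alpha+q/2}{q-1}.$$
The minimum runs over the places where knots meet, $q$ is the codimension of such a place, and $\alpha$ is an integer read from the polynomial pieces around it.

### 1.2 Main Background

Most sharp rates concern the worst function in a class. On Sobolev balls of smoothness $r$, sums of ridge functions have rate $N^{-r/(n-1)}$ (Maiorov, 1999; Geuchen et al., 2024), and a specially built sigmoid attains it (Maiorov and Pinkus, 1999). Logistic networks have the slower rate $N^{-r/n}$, up to logarithms (Mhaskar, 1996; Maiorov and Meir, 2000). So the activation function does change the worst-case exponent. Wang (2026) gives recent rates for ReLU networks on Besov classes.

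Results for individual targets cover special families. Oskolkov (1997) and Konovalov, Leviatan and Maiorov (2008) studied radial functions. Candès (2001) and Obermeier and Grohs (2016) obtained ridgelet rates for functions that are smooth away from hyperplanes. Safran, Reichman and Valiant (2024) proved polynomial lower bounds for the maximum function, assuming exponentially bounded weights.

To our knowledge, the existence of the exponent, its rationality and its independence of $\sigma$ have not been established for a general class of piecewise analytic targets. No theorem of Huang (2025) is assumed below.

### 1.3 Organization of the Paper

**Section 2** builds univariate knots from smooth units. **Section 3** measures the energy of a target along each direction and proves a counting law with a rational exponent (theorem 1). **Section 4** turns that law into matching bounds for networks (theorem 3). **Section 5** removes the assumption of compact support (theorem 4).

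**Section 6** computes the exponent of every spline (theorem 5) and identifies the role of the continuity restriction (theorem 6). **Section 7** collects the principles, and **Section 8** states what remains open.

## 2 Univariate Approximation

### 2.1 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the width, the accuracy or the frequency scale. We write $t_+=\max(t,0)$ and $\hat F(\xi)=\int F(x)e^{-ix\cdot\xi}dx$. The Lebesgue measure of a set $A$ is $|A|$.

**Definition 1 (Admissible activation function).** A function $\sigma\in C^\infty(\mathbb R)$ is *admissible* if it is not a polynomial and, for some $\kappa\ge0$,
$$|\sigma^{(j)}(t)|\le C_j(1+|t|)^{\kappa-j}\qquad(j\ge0).\tag{2.1}$$

All the activation functions named in the abstract are admissible. From now on, $\sigma$ is admissible.

We use the finite-difference device of Leshno et al. (1993). The function $\sigma^{(k)}(wt+b)$ is a locally uniform limit of networks with $k+1$ units. So is $t^k$, because $\partial_w^k\sigma(wt+b)|_{w=0}=t^k\sigma^{(k)}(b)$ and $\sigma^{(k)}\not\equiv0$.

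### 2.2 Construction of a Knot

**Lemma 1.** *Fix $m\ge1$. The function $t_+^m$ can be approximated within $\varepsilon$, uniformly on $[-1,1]$, with $\varepsilon^{-o(1)}$ units. For logistic or tanh units, $O(\log^2(1/\varepsilon))$ suffice.*

*Proof.* Let $\rho=\sigma^{(k)}$ with $k\ge\kappa+2$. We first find a finite linear combination $\psi$ of translates of $\rho$ such that
$$\psi(0)=\dots=\psi^{(m)}(0)=0,\qquad\int_{\mathbb R}\psi(u)u^{-m-1}du\ne0.\tag{2.2}$$
Under the first condition, the integral equals $\frac1{m!}\,\mathrm{p.v.}\!\int\psi^{(m)}(u)\,du/u$. If no such $\psi$ existed, linear algebra would give constants $a_j$ with
$$\mathrm{p.v.}\!\int\rho^{(m)}(u+b)\frac{du}u=\sum_{j\le m}a_j\rho^{(j)}(b)\qquad\text{for all }b.$$
Take Fourier transforms. Then $\pi i\,\mathrm{sgn}(\xi)(i\xi)^m$ agrees with a single polynomial wherever $\hat\rho\ne0$. This is impossible, because $\rho$ is real, integrable and nonzero, so $\hat\rho$ is nonzero on an interval of each half-line.

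The substitution $u=te^{-s}$ gives
$$I(t):=\int_{\mathbb R}e^{ms}\psi(te^{-s})\,ds=c_\pm t^m\qquad(\pm t>0),\tag{2.3}$$
where $c_+-c_-$ is the integral in equation 2.2. Hence $t_+^m=(I(t)-c_-t^m)/(c_+-c_-)$.

The integrand in equation 2.3 is $|t|^mG_\pm(s-\log|t|)$, with $G_\pm(s)=e^{ms}\psi(\pm e^{-s})$. By equations 2.1 and 2.2, every derivative of $G_\pm$ is $O(e^{-|s|})$. Poisson summation shows that the trapezoidal rule with step $h$ has error $O(h^A)$ for every $A$, uniformly for $|t|\le1$. For these $t$ the integrand is also $O(e^{-|s|})$, so we keep only the nodes with $|s|\le C\log(1/\varepsilon)$. Each node costs a fixed number of units. Taking $h=c\varepsilon^{1/A}$ proves the first claim.

For logistic or tanh units, $\psi$ is holomorphic near zero and in a thin double sector around $\mathbb R$, where it decays exponentially. Then $G_\pm$ is holomorphic and $O(e^{-|\mathrm{Re}\,s|})$ in a strip. The trapezoidal error is $O(e^{-c/h})$, and we take $h=c/\log(1/\varepsilon)$. ∎

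**Remark.** Geometrically spaced scales go back to Newman (1964). This use of the trapezoidal rule follows Stenger (1993).

### 2.3 Functions with Few Singular Points

**Lemma 2.** *Fix $m\ge2$, a constant $C_0$ and a compact interval $J$. Let $Z\subset\mathbb R$ be nonempty with at most $C_0$ points, and put $\omega(t)=\varepsilon+\mathrm{dist}(t,Z)$. Suppose that $H\in C^m(J)$ and*
$$|H^{(j)}(t)|\le C_0\,\varepsilon^{1-n}\omega(t)^{-j}\qquad(0\le j\le m).\tag{2.4}$$
*Then $H$ can be approximated within $\varepsilon$ on $J$ with $\varepsilon^{-n/m-o(1)}$ units, uniformly in $H$ and $Z$.*

*Proof.* Put $h=c\varepsilon^{n/m}$ and divide $J$ by $t_{i+1}=t_i+h\omega(t_i)$. Since $\omega$ is 1-Lipschitz, it changes by a bounded factor on each piece. The number of pieces is at most
$$1+Ch^{-1}\int_J\frac{dt}{\omega(t)}\le Ch^{-1}\log(1/\varepsilon).$$
On each piece, interpolate $H$ at $m$ equally spaced points, including the endpoints. This gives a continuous spline with error at most $C\varepsilon^{1-n}h^m\le\varepsilon/2$.

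The spline is a polynomial plus a combination of the functions $(t-t_i)_+^j$, $1\le j<m$. Newton's interpolation formula and equation 2.4 bound all coefficients by $\varepsilon^{-C}$. Apply lemma 1 to each truncated power, with accuracy a sufficiently high fixed power of $\varepsilon$. ∎

## 3 Directional Energy of Tame Functions

### 3.1 Preliminaries

**Definition 2 (Tame function).** A set or function is *subanalytic* if it is definable in the real field with restricted analytic functions. This is also called globally subanalytic. A function is *tame* if it is bounded and subanalytic. A *tame family* is a subanalytic function $f_a(x)$ of $(a,x)$ such that each $f_a$ is bounded.

Bounded semialgebraic functions are tame. So is the restriction to a cube of any finite network whose activation functions are real analytic or piecewise polynomial.

A *constructible* function is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. We use three published results.

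- **(F1)** Constructible functions are definable in the structure $\mathbb R_{\rm an,exp}$, which is o-minimal (van den Dries and Miller, 1994). Fix $m$ and a definable family of univariate functions. Each member is $C^m$, with monotone derivatives of orders $0,\dots,m$, on the intervals complementary to a finite set of uniformly bounded size (van den Dries, 1998). In particular, bounded definable functions have one-sided limits.
- **(F2)** If $G(a,y)$ is constructible and integrable in $y$ for every $a$, then $\int G(a,y)\,dy$ is constructible (Cluckers and Miller, 2011, extending Comte, Lion and Rolin, 2000).
- **(F3)** Let $G(a,y)$ and $w(a,y)$ be constructible. As $a$ varies, the sets $\{p\in(0,\infty]:G(a,\cdot)\in L^p(|w(a,\cdot)|\,dy)\}$ form a finite collection of intervals with endpoints in $\mathbb Q\cup\{\infty\}$ (Cluckers and Miller, 2013, theorem 1.2).

Below, "definable" refers to $\mathbb R_{\rm an,exp}$. Volumes of definable sets need not be definable, so we need the following substitute.

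**Lemma 3.** *Let $A_\lambda\subset[-\lambda^{-C},\lambda^{-C}]^k$ be a definable family. Then $\log(1+|A_\lambda|)/\log(1/\lambda)$ has a limit as $\lambda\downarrow0$.*

*Proof.* For bounded definable $A\subset\mathbb R^k$, define $V(A)$ recursively. If $k=1$, let $V(A)=|A|$. If $k>1$, let $A^t\subset\mathbb R^{k-1}$ be the set over which the fiber of $A$ has length at least $t$, and put
$$V(A)=\sup_{t>0}\,t\,V(A^t).$$
The fibers in a definable family consist of boundedly many intervals. Hence $V$ depends definably on parameters. Clearly $V(A)\le|A|$.

Conversely, for every $B$, all small $\lambda$ and all definable subsets $A$ of the given box,
$$|A|\le C_B\log^{k-1}(1/\lambda)\,V(A)+\lambda^B.\tag{3.1}$$
To see this, write $|A|=\int_0^{2\lambda^{-C}}|A^t|\,dt$. For large $B'$, the range $t\le\lambda^{B'}$ contributes at most $\lambda^B/2$. On the remaining range, induction gives
$$|A^t|\le C\log^{k-2}(1/\lambda)\,V(A)/t+\lambda^{B'},$$
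and integration proves equation 3.1.

We may therefore replace $|A_\lambda|$ by $V(A_\lambda)$ in the quotient. The quotient is then bounded and definable, and (F1) applies. ∎

### 3.2 Projections

Let $\Theta$ be the disjoint union of the $n$ faces $\Theta_i=\{\theta\in[-1,1]^n:\theta_i=1\}$, each regarded as a cube of dimension $n-1$. Almost every $\xi\in\mathbb R^n$ is uniquely $r\theta$ with $r\in\mathbb R$ and $\theta\in\Theta$. In these coordinates $d\xi=|r|^{n-1}dr\,d\theta$.

For the rest of this section, $F$ is tame on $\mathbb R^n$ with compact support. For $\theta\in\Theta_1$, its *projection* is
$$P_\theta(t)=\int F\Big(t-\sum_{j\ge2}\theta_jx_j,\,x_2,\dots,x_n\Big)dx_2\cdots dx_n,$$
and similarly on the other faces. Thus $\hat P_\theta(r)=\hat F(r\theta)$. By (F2), $P_\theta(t)$ is constructible.

**Definition 3 (Directional energy).** For $R\ge1$, put
$$e_R(\theta)^2=\int_{R/2\le|r|\le2R}|\hat F(r\theta)|^2dr.\tag{3.2}$$
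With sums taken over $R=1,2,4,\dots$, define
$$\nu(\lambda)=\sum_RR^{n-1}|\{\theta:e_R(\theta)>\lambda\}|,\qquad p(F)=\inf\Big\{u>0:\sum_RR^{n-1}\!\int_\Theta e_R^u\,d\theta<\infty\Big\}.\tag{3.3}$$

**Lemma 4.** *(a) For each $m$ and $\theta$ there is a set $Z_\theta\ni0$, with at most $C_m$ points, outside which $P_\theta$ is $C^m$ and*
$$|P_\theta^{(j)}(t)|\le C_m\,\mathrm{dist}(t,Z_\theta)^{-j}\qquad(0\le j\le m).$$
*(b) We have $e_R(\theta)^2\le C/R$ and $p(F)\le2(n-1)/n$.*

*Proof.* (a) Take $Z_\theta$ from (F1), add the point $0$, and let $d=\mathrm{dist}(t,Z_\theta)$. The case $j=0$ holds because $P_\theta$ is uniformly bounded. For $j\ge1$, monotonicity gives an interval of length $d$ on one side of $t$ where $P_\theta^{(j)}$ keeps its sign and has modulus at least $|P_\theta^{(j)}(t)|$. A $j$th difference with step $d/(2j)$ on that interval gives
$$(d/2j)^j|P_\theta^{(j)}(t)|\le2^j\|P_\theta\|_\infty.$$

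(b) By (F1), $F$ has uniformly bounded variation on lines parallel to the axes. Thus $\|F(\cdot+h)-F\|_1\le C|h|$, which gives $|\hat F(\xi)|\le C/|\xi|$ and the first claim.

Since $F$ is bounded, also $\|F(\cdot+h)-F\|_2^2\le C|h|$. Take $h$ along each axis with $|h|=1/R$. Plancherel's theorem gives $\int e_R^2\,d\theta\le CR^{-n}$. For $u\le2$, Hölder's inequality then bounds the $R$th term in the definition of $p(F)$ by $CR^{n-1-nu/2}$. ∎

### 3.3 Counting Law

**Theorem 1 (Counting law).** *The number $p=p(F)$ is rational, and*
$$1+\nu(\lambda)=\lambda^{-p+o(1)}\qquad(\lambda\downarrow0).\tag{3.4}$$
*In a tame family of compactly supported functions, $p$ takes only finitely many values above any positive threshold.*

*Proof.* Chebyshev's inequality gives
$$\nu(\lambda)\le C_u\lambda^{-u}\qquad(u>p,\ \lambda>0).\tag{3.5}$$
This settles the case $p=0$. Suppose $p>0$, and choose an integer $m$ with $mp>n-1$.

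**Part 1. Rationality.** Let $\Delta_s$ be the difference operator with step $s\in(0,1]$, and put
$$D(\theta,s)^2=\int|\Delta_s^mP_\theta(t)|^2dt=\frac1{2\pi}\int|2\sin(sr/2)|^{2m}|\hat F(r\theta)|^2dr.\tag{3.6}$$
By (F2), $D^2$ is constructible, jointly with any parameters of $F$. For dyadic $R$ and $1/(2R)<s\le1/R$, the second expression gives
$$c\,e_R(\theta)^2\le D(\theta,s)^2\le CR^{-2m}+C\sum_{R'}\min(1,R'/R)^{2m}e_{R'}(\theta)^2.\tag{3.7}$$
Let $d\mu=s^{-n}ds\,d\theta$. The integral of $s^{-n}$ over this range of $s$ is comparable to $R^{n-1}$.

The left inequality shows that $D\notin L^u(\mu)$ for $u<p$. For $p<u\le2$, raise the right inequality to the power $u/2$ and use subadditivity. Since $mu>n-1$,
$$\sum_RR^{n-1}\min(1,R'/R)^{mu}\le C(R')^{n-1},$$
so $D\in L^u(\mu)$. Therefore $p=\inf\{u:D\in L^u(\mu)\}$.

Applying (F3) to $D^2$ shows that $p$ is rational. In a tame family, the same $m$ works for all members with $p>(n-1)/m$. So (F3) also gives the finiteness claim.

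**Part 2. A power law for $D$.** Lemma 4(b) and equation 3.7 give $D^2\le Cs$. In the variable $v=s^{1-n}$, the measure $\mu$ is a constant multiple of Lebesgue measure. The definable set $\{D>\lambda\}$ then lies in a box of side $\lambda^{-C}$. By lemma 3,
$$1+\mu\{D>\lambda\}=\lambda^{-\ell+o(1)}$$
for some $\ell$. Since $D$ is bounded and $\int D^ud\mu=u\int\lambda^{u-1}\mu\{D>\lambda\}\,d\lambda$, we have $\ell=p$.

**Part 3. A power law for $\nu$.** Put $\lambda'=\lambda/\log(1/\lambda)$. In equation 3.7, the terms with $R'>C\lambda^{-2}$ contribute at most $\lambda^2/3$, and only $O(\log(1/\lambda))$ terms remain. So for small $\lambda$, the inequality $D>\lambda$ implies either $R^{-m}\ge c\lambda$ or $\min(1,R'/R)^me_{R'}>\lambda'$ for some $R'$. It follows that
$$\mu\{D>\lambda\}\le C\lambda^{-(n-1)/m}+C\sum_{j\ge0}2^{j(n-1)}\nu(2^{jm}\lambda').\tag{3.8}$$

Fix $\delta>0$. By equation 3.5, the terms with $2^j>\lambda^{-\delta}$ total at most
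$$C(\lambda')^{-u}\lambda^{\delta(mu-n+1)}.$$
For $u$ close to $p$, this is smaller than $\lambda^{-p}$ by a power of $\lambda$. So is the first term of equation 3.8. Part 2 now gives
$$\lambda^{-p+o(1)}\le C\lambda^{-\delta(n-1)}\nu(\lambda').$$
Letting $\delta\downarrow0$ proves the lower bound in equation 3.4. Equation 3.5 gives the upper bound. ∎

## 4 Multivariate Approximation

For tame $F$ with compact support, put
$$\gamma(F)=\frac1{p(F)}-\frac12.\tag{4.1}$$
By lemma 4 and theorem 1, $\gamma(F)$ is rational or infinite, and $\gamma(F)\ge1/(2n-2)$.

### 4.1 Construction of Solutions

Choose an even smooth function $\varphi$ that equals 1 on $[-1,1]$, vanishes outside $[-2,2]$ and is nonincreasing in $|r|$. Put $\varphi_1=\varphi$, and $\varphi_R(r)=\varphi(r/R)-\varphi(2r/R)$ for dyadic $R\ge2$.

**Definition 4 (Tube).** Divide each face of $\Theta$ into cubes $Q$ of side $2/R$. A *tube* is a pair $T=(R,Q)$. Its component $F_T$ is defined by
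$$\hat F_T(r\theta)=\varphi_R(r)\mathbf 1_Q(\theta)\hat F(r\theta).$$

These multipliers are even and nonnegative, and they sum to 1 almost everywhere. The partition is the one underlying ridgelets (Candès, 1999).

We will use the following consequence of Taylor's formula twice.

**(T)** Suppose a function of $\theta$ is a superposition of exponentials $e^{i\theta\cdot\zeta}$, with $|\zeta|\le CR$ and total mass at most $\varepsilon^{-C}$. On $Q$, it is within $\varepsilon$ of a polynomial of degree $L=O(\log(1/\varepsilon))$.

Indeed, the remainder is at most $\varepsilon^{-C}C^L/L!$.

**Lemma 5.** *Let $U$ be bounded. Uniformly over tubes with $R\le1/\varepsilon$, the function $F_T$ can be approximated within $C\varepsilon$ on $U$ with $\varepsilon^{-o(1)}$ units.*

*Proof.* Fourier inversion gives
$$F_T(x)=\int_QH_\theta(\theta\cdot x)\,d\theta,\qquad H_\theta(t)=(2\pi)^{-n}\int\varphi_R(r)|r|^{n-1}\hat F(r\theta)e^{irt}dr.$$
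For fixed $x\in U$, the integrand $H_\theta(\theta\cdot x)$ is a superposition of the exponentials $e^{ir\theta\cdot(x-y)}$, with mass $O(R^n)$. By (T), a tensor Gauss rule with $O(\log^{n-1}(1/\varepsilon))$ nodes evaluates the integral within $C\varepsilon$. Its nodes do not depend on $x$, and its weights are positive with sum $|Q|$. It remains to approximate each $H_\theta$ on a fixed interval.

On that interval we claim that
$$|H_\theta^{(j)}(t)|\le C_mR^{n-1}\big(R^{-1}+\mathrm{dist}(t,Z_\theta)\big)^{-j}\qquad(j\le m).\tag{4.2}$$
This is clear for $R=1$. For $R\ge2$, we have $H_\theta=R^{n-1}k_R*P_\theta$, where $k_R(t)=Rk(Rt)$ and $k$ is a fixed Schwartz function. Let $d=\mathrm{dist}(t,Z_\theta)$. If $d\le1/R$, put the derivatives on $k_R$.

If $d>1/R$, choose a smooth cutoff $\eta$ that equals 1 within distance $d/4$ of $t$, vanishes beyond distance $d/2$, and has $|\eta^{(i)}|\le Cd^{-i}$. Lemma 4(a) gives $|(\eta P_\theta)^{(j)}|\le Cd^{-j}$. For the other part,
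$$\big|k_R^{(j)}*((1-\eta)P_\theta)(t)\big|\le CR^j\int_{|v|>Rd/4}|k^{(j)}(v)|\,dv\le Cd^{-j}.$$
This proves equation 4.2. Lemma 2 applies, and $m$ can be taken arbitrarily large. ∎

**Theorem 2 (Network construction).** *For tame $F$ with compact support and every bounded $U$,*
$$E_N^\sigma(F,U)\le N^{-\gamma(F)+o(1)}.$$

*Proof.* Fix $u$ with $p(F)<u<2$, and let $\lambda$ be small. Select the tubes with $R=1$ and all tubes on which $\sup_Qe_R>\lambda$. By lemma 4(b), they satisfy $R\le C\lambda^{-2}$.

We first count them. On a cube with $\sup_Qe_R>\lambda$, use (T) to approximate $e_R^2$ within $\lambda^2/8$ by a polynomial of degree $L=O(\log(1/\lambda))$. Its maximum is at least $7\lambda^2/8$ and equals its maximum modulus. By Markov's inequality for polynomial derivatives, it exceeds half of this maximum on a fraction at least $cL^{-2(n-1)}$ of $Q$. On that set, $e_R>\lambda/2$. Hence the number of selected tubes is at most
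$$n+CL^{2(n-1)}\nu(\lambda/2)\le\lambda^{-u-o(1)}.$$

The multipliers of the omitted tubes sum to a number in $[0,1]$. So
$$\Big\|F-\sum_{T\text{ selected}}F_T\Big\|_2^2\le C\sum_RR^{n-1}\int_{e_R\le\lambda}e_R^2\,d\theta\le C\lambda^{2-u}.$$
Apply lemma 5 to each selected tube with $\varepsilon=\lambda^3$. The resulting network has at most $\lambda^{-u-o(1)}$ units and error $O(\lambda^{1-u/2})$. Let $u\downarrow p(F)$. ∎

### 4.2 Lower Bound for Arbitrary Units

The next lemma does not require tameness.

**Lemma 6.** *Let $F\in L^2(\mathbb R^n)$ have compact support at distance at least $9a_0>0$ from the complement of $U$. Let $g$ be a sum of $N\ge1$ ridge functions, and let $R\ge1$. There is a set $B\subset\Theta$ such that*
$$|B|\le CNR^{1-n},\qquad R^{n-1}\int_{\Theta\setminus B}e_R^2\,d\theta\le C\|F-g\|_{L^2(U)}^2.\tag{4.3}$$
*The constant depends only on $n$ and $a_0$.*

*Proof.* We construct a convolution with small support that annihilates $g$ and preserves most frequencies of size $R$. Let $w_1,\dots,w_N$ be the unit directions of $g$, and put $M=\lfloor a_0R/(2\pi)\rfloor$.

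**Part 1. Angular factor.** The real homogeneous polynomials of degree $M$ form a space of dimension $d_M\ge cR^{n-1}$. Use the inner product of normalized measure on the sphere. By rotation invariance, the squares of an orthonormal basis sum to $d_M$ on the sphere.

The polynomials vanishing at all $w_j$ form a subspace of codimension at most $N$. Let $K$ be the sum of the squares of an orthonormal basis of this subspace, divided by $d_M$. Then $K$ is homogeneous of degree $2M$, and $K(\partial)g=0$ as a distribution. On the sphere, $0\le K\le1$ and the mean of $1-K$ is at most $N/d_M$. Thus
$$B=\{\theta:K(\theta/|\theta|)<1/2\}$$
satisfies the first bound in equation 4.3.

**Part 2. Radial factor.** Let $b(r)$ be the squared distance in $L^2([-1,1],dt/2)$ from $e^{irt}$ to the polynomials of degree less than $M$. Then $b$ is even, $0\le b\le1$, and $b(r)=O(r^{2M})$ at zero. If $L_j$ are the orthonormal Legendre polynomials, then
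$$b(r)=1-\sum_{j<M}\ell_j(r)\ell_j(-r),\qquad\ell_j(r)=\frac12\int_{-1}^1L_j(t)e^{irt}dt.$$
Plancherel's theorem gives
$$\int_0^\infty(1-b(r))\,dr=\pi M/2.\tag{4.4}$$
Moreover, $b(z)/z^{2M}$ is even, entire and $O(e^{2|\mathrm{Im}\,z|})$. Recall that $|\mathrm{Im}\sqrt{\zeta\cdot\zeta}|\le|\mathrm{Im}\,\zeta|$ on $\mathbb C^n$. By the Paley–Wiener–Schwartz theorem, $b(a|\xi|)/|\xi|^{2M}$ is the Fourier transform of a distribution supported in $|x|\le2a$.

**Part 3. Combination.** For $a_0\le a\le2a_0$, define $\phi_a$ by
$$\hat\phi_a(\xi)=K(\xi)\frac{b(a|\xi|)}{|\xi|^{2M}}=K(\xi/|\xi|)\,b(a|\xi|).$$
Then $\phi_a$ is supported in $|x|\le4a_0$, its transform lies in $[0,1]$, and $\phi_a*g=0$. Near the support of $\phi_a*F$, we have $\phi_a*F=\phi_a*((F-g)\mathbf 1_U)$. Therefore
$$\int\hat\phi_a^{\,2}|\hat F|^2d\xi\le(2\pi)^n\|F-g\|_{L^2(U)}^2.\tag{4.5}$$
If $|\xi|\ge R/2$, equation 4.4 shows that the mean of $b(a|\xi|)$ over $a\in[a_0,2a_0]$ is at least $1/2$. So the mean of $\hat\phi_a(r\theta)^2$ is at least $1/16$ when $\theta\notin B$ and $|r|\ge R/2$. Averaging equation 4.5 proves the lemma. ∎

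**Remark.** Polynomials vanishing on the directions are a classical tool for ridge functions (Lin and Pinkus, 1993). Eldan and Shamir (2016) derived lower bounds from the Fourier concentration of a network on tubes.

### 4.3 Scaling Law

**Theorem 3 (Scaling law for compact support).** *Let $F$ be tame, with compact support contained in a bounded open set $U$. For every admissible $\sigma$,*
$$\lim_{N\to\infty}\frac{-\log E_N^\sigma(F,U)}{\log N}=\lim_{N\to\infty}\frac{-\log E_N^*(F,U)}{\log N}=\gamma(F)\in\mathbb Q\cup\{\infty\}.\tag{4.6}$$

*Proof.* By theorem 2, it suffices to bound $E_N^*$ from below when $p=p(F)>0$. Fix $0<u<p$ and put $\lambda=N^{-1/u}$. Theorem 1 gives $\nu(\lambda)=N^{p/u+o(1)}$.

By lemma 4(b), only $O(\log N)$ scales contribute to $\nu(\lambda)$. So for all large $N$, some $R$ satisfies
$$R^{n-1}|\{e_R>\lambda\}|\ge(C+1)N,$$
where $C$ is the constant of lemma 6. For any sum $g$ of $N$ ridge functions, the set $\{e_R>\lambda\}\setminus B$ then has measure at least $NR^{1-n}$. Hence $\|F-g\|_{L^2(U)}^2\ge cN\lambda^2=cN^{1-2/u}$. Let $u\uparrow p$. ∎

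**Corollary 1.** *The finite exponents in theorem 3 are exactly the rational numbers $\gamma\ge1/(2n-2)$.*

*Proof.* Take $F=(1-|x|^2)_+^a$ with rational $a\ge0$, meaning the indicator of the ball when $a=0$. Its Fourier transform is $c|\xi|^{-n/2-a}J_{n/2+a}(|\xi|)$. Bessel asymptotics give $e_R\asymp R^{-n/2-a}$, so $\gamma(F)=(a+1/2)/(n-1)$. ∎

## 5 Approximation on Cubes

Tame cutoff functions have only finite smoothness. We first control their effect on the rate.

### 5.1 Multiplication by a Cutoff

**Lemma 7.** *Let $f\in L^2(U)$ and $\chi\in C_c^k(\mathbb R^n)$.*

*(a) For all integers $N,d\ge1$,*
$$E^*_{N(d+1)^{n-1}}(\chi f,U)\le C\big(E_N^*(f,U)+d^{-k}\big).$$

*(b) If $E_N^*(f,U)=O(N^{-\beta})$ with $0<\beta\le k/(n-1)$, then $E_N^*(\chi f,U)\le N^{-\beta+o(1)}$.*

*Proof.* Consider a smooth ridge function multiplied by a polynomial of degree $d$. In suitable coordinates $(t,y)$, the product is $\sum_{|\iota|\le d}y^\iota g_\iota(t)$. If $G_\iota$ is an antiderivative of $g_\iota$ of order $|\iota|$, then
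$$y^\iota g_\iota(t)=\partial_s^\iota G_\iota(t+s\cdot y)\big|_{s=0}.\tag{5.1}$$
Replace the derivatives by differences on the grid $s\in\tau\{0,\dots,d\}^{n-1}$, and let $\tau\to0$. The product is thus a limit of sums of $(d+1)^{n-1}$ ridge functions. By density, the same holds for continuous ridge functions.

Jackson's theorem approximates $\chi$ on $U$ within $Cd^{-k}$ by a polynomial of degree $d$. This proves (a).

For (b), choose sums $g_j$ of $2^j$ ridge functions with $\|f-g_j\|\le C2^{-j\beta}$, and put $g_{-1}=0$. For $0\le j\le J$, multiply $g_j-g_{j-1}$ by the Jackson polynomial of degree $\lceil2^{(J-j)/(n-1)}\rceil$. Each product costs $O(2^J)$ ridge functions and differs from $\chi(g_j-g_{j-1})$ by $O(2^{-J\beta})$. Their sum costs $O(J2^J)$ and approximates $\chi f$ within $O(J2^{-J\beta})$. ∎

### 5.2 General Scaling Law

Write $U_r=(-r,r)^n$.

**Theorem 4 (Scaling law on cubes).** *Let $f$ be tame on $U_1$. For every $r\in(0,1)$ outside a countable set, there is $\gamma(r)\in\mathbb Q\cup\{\infty\}$, with $\gamma(r)\ge1/(2n-2)$, such that for every admissible $\sigma$,*
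$$E_N^\sigma(f,U_r)=N^{-\gamma(r)+o(1)},\qquad E_N^*(f,U_r)=N^{-\gamma(r)+o(1)}.$$
*As $r$ varies and $f$ runs through a tame family, only finitely many of these exponents lie below any given bound.*

*Proof.* Define
$$\gamma^+(r)=\limsup_N\frac{-\log E_N^*(f,U_r)}{\log N},\qquad\gamma^-(r)=\inf_\sigma\,\liminf_N\frac{-\log E_N^\sigma(f,U_r)}{\log N}.$$
Both functions are nonincreasing, and $\gamma^-\le\gamma^+$.

For $r<r'<1$, let $\chi^k_{r,r'}$ be a piecewise polynomial $C^k$ cutoff of tensor-product form that equals 1 on $\overline{U_r}$ and vanishes outside $U_{r'}$. For fixed $k$, we can take it semialgebraic in $(x,r,r')$. Put $A=k/(n-1)$. We claim that for $r<r'<r''<1$,
$$\min\{\gamma^+(r''),A\}\le\gamma(\chi^k_{r,r'}f)\le\gamma^-(r).\tag{5.2}$$
The right inequality follows from theorem 2 by restriction to $U_r$.

For the left inequality, take $0<\beta<\gamma^+(r'')$. Let $\tilde\chi=\chi^{k'}_{r',r_1}$, where $r'<r_1<r''$. Along a subsequence, $E_N^*(f,U_{r''})\le N^{-\beta}$. Apply lemma 7(a) along it, with $d=\lceil N^{\beta/k'}\rceil$. Since the limit in theorem 3 exists, this subsequence is enough to give
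$$\gamma(\tilde\chi f)\ge\frac{\beta}{1+\beta(n-1)/k'}.$$
Now $\chi^k_{r,r'}\tilde\chi=\chi^k_{r,r'}$. By lemma 7(b) and theorem 3,
$$\gamma(\chi^k_{r,r'}f)\ge\min\{A,\gamma(\tilde\chi f)\}.$$
Let $k'\to\infty$ and then $\beta\uparrow\gamma^+(r'')$. This proves equation 5.2.

By theorem 1, the numbers $\min\{\gamma(\chi^k_{r,r'}f),A\}$ lie in a finite set $S_A\subset\mathbb Q$. One such set serves all $r,r'$ and all members of a tame family.

The monotone function $\gamma^+:(0,1)\to[0,\infty]$ is continuous outside a countable set. At a point of continuity $r$, let $r''\downarrow r$ in equation 5.2. We obtain
$$\min\{\gamma^+(r),A\}=\min\{\gamma^-(r),A\}\in S_A.$$
Since $A$ is arbitrarily large, the theorem follows. ∎

**Remark.** A fixed deep architecture with piecewise polynomial activation functions is a tame family in its weights. So, on nonexceptional cubes, its outputs have only finitely many exponents below any bound.

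## 6 Multivariate Splines

In this section $U$ is bounded, open and convex. A *spline* is a function that equals a polynomial of degree at most $m$ on each region cut from $U$ by finitely many hyperplanes, called *knots*. No smoothness is imposed. Every piecewise polynomial on a finite polyhedral partition has this form, and so does every deep ReLU network. There will be no exceptional domains.

### 6.1 Order of a Junction

A *conic spline* is a spline on a vector space whose knots all pass through the origin. We call it *degenerate* if, as a distribution, it is annihilated by some product $\partial_{v_1}\cdots\partial_{v_k}$ with all $v_i\ne0$. Degenerate conic splines form a linear space.

**Definition 5 (Order of a junction).** For $x\in U$, let $V_x$ be the span of the normals of the knots through $x$, and put $q(x)=\dim V_x$. For small $y\in V_x$, the function $f(x+y)$ agrees with a conic spline $f_x(y)$. Write $f_x=\sum_af_{x,a}$, where $f_{x,a}$ is positively homogeneous of degree $a$. Let $\alpha(x)$ be the least $a$ for which $f_{x,a}$ is not degenerate, and put
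$$\gamma_*(f)=\min_{x\in U,\ q(x)\ge2}\frac{\alpha(x)+q(x)/2}{q(x)-1}.\tag{6.1}$$
The minimum of an empty set is $\infty$.

### 6.2 Cost of a Junction

**Lemma 8.** *If $\gamma_*<\infty$, then $E_N^*(f,U)\ge cN^{-\gamma_*}$.*

*Proof.* Let $x$ attain the minimum, with data $V,q,\alpha$. For small $z\in V^\perp$, put $h_z=f_{x+z}$. These conic splines have the same knots, and their coefficients are polynomials in $z$.

The knots divide $V$ into relatively open faces. Choose a vector $v$ in each face other than $\{0\}$, and let $\mathcal D=\prod_v\partial_v^{m+1}$, of order $d$. Near a point of the face containing $v$, every knot is parallel to $v$, so $\partial_v^{m+1}$ annihilates each homogeneous component $h_{z,a}$ there. Thus $\mathcal Dh_{z,a}$ is supported at the origin, and
$$\mathcal Dh_{z,a}=S_{z,a}(\partial)\delta_0$$
for a polynomial $S_{z,a}$ that is zero or homogeneous of degree $d-q-a$.

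No nonzero differential operator with constant coefficients annihilates $\delta_0$. Hence $S_{z,a}=0$ exactly when $h_{z,a}$ is degenerate. By the choice of $x$, we have $S_{z,a}=0$ for $a<\alpha$, and $S_{0,\alpha}\ne0$.

Take $\eta\in C_c^\infty(V)$ with $\hat\eta\ne0$ on $|\xi|\le2\sqrt q$. Put $\eta_R=R^q\eta(R\,\cdot)$ and $G=\eta_R*\mathcal Dh_z$. Then $G$ is supported in $|y|\le C/R$, and
$$\hat G(\xi)=\hat\eta(\xi/R)\sum_{a\ge\alpha}S_{z,a}(i\xi).$$
On a fixed set of directions of positive measure, its directional energy satisfies $e_R^2\ge cR^{1+2(d-q-\alpha)}$. This holds for all large $R$, uniformly for small $z$.

Let $g$ be a sum of $N$ ridge functions, and put $g_z(y)=g(x+z+y)$. Then $\eta_R*\mathcal Dg_z$ is a sum of $N$ ridge functions on $V$. For a fixed small ball $W\subset V$ about zero,
$$\|G-\eta_R*\mathcal Dg_z\|_{L^2(W/2)}\le CR^d\|h_z-g_z\|_{L^2(W)}.$$
Apply lemma 6 in dimension $q$, with $R=C_1N^{1/(q-1)}$. For large $C_1$, the set $B$ covers at most half of the directions above. It follows that
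$$\|h_z-g_z\|_{L^2(W)}^2\ge cR^{-2\alpha-q}.$$
Integration over small $z$ proves the lemma. ∎

**Remark.** Differentiating a piecewise polynomial down to $\delta_0$ also obstructs exact representation by networks; see *Exact Neural Representation of Piecewise Polynomials* (2026). Lemma 8 gives a quantitative version for arbitrary units.

### 6.3 Spline Implementation

Fix $\beta$ with $1/2<\beta<\gamma_*+1/2$, and write $\langle t\rangle=1+|t|$. Let $\mathcal W$ consist of the bounded, compactly supported functions satisfying
$$|\hat F(\xi)|\le C\sum\langle\xi\rangle^{-1/2}\prod_{i=1}^{n-1}\langle v_i\cdot\xi\rangle^{-\beta}.\tag{6.2}$$
The sum is finite, and the vectors $v_1,\dots,v_{n-1}$ in each term are linearly independent. Since $\langle s+t\rangle\le\langle s\rangle\langle t\rangle$, the space $\mathcal W$ is closed under multiplication by $C_c^k$ functions for large $k$.

Call a function *good at $x$* if its product with every smooth cutoff supported near $x$ belongs to $\mathcal W$.

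**Lemma 9.** *The spline $f$ has a tame, compactly supported extension $F\in\mathcal W$.*

*Proof.* By the choice of $\beta$, at every point with $q=q(x)\ge1$,
$$f_{x,a}\text{ is degenerate whenever }a+q\le\tfrac12+(q-1)\beta.\tag{6.3}$$
For $q=1$ the condition is empty. Parts 1 and 2 show, by induction on the dimension $n\ge1$, that a spline satisfying equation 6.3 is good at every interior point.

**Part 1. Points with $q(x)<n$.** If $q(x)=0$, the spline is a polynomial near $x$. Otherwise, polynomial interpolation in $z\in V_x^\perp$ gives, near $x$,
$$f(x+y+z)=\sum_lL_l(z)f_{x+z_l}(y),$$
with polynomials $L_l$ and small nodes $z_l$. The local conic spline of $f_{x+z_l}$ at a small $y$ is that of $f$ at $x+z_l+y$. So $f_{x+z_l}$ satisfies equation 6.3 near zero, and it is good there by induction.

Use a product cutoff in $(y,z)$. The Fourier transform of each $z$-factor decays rapidly. This gives equation 6.2, with a basis of $V_x^\perp$ added to each list of vectors.

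**Part 2. Points with $q(x)=n$.** Take $x=0$ and consider one component $h=f_{0,a}$. It is a linear combination of dilates $f_0(\tau\,\cdot)$, with $\tau>0$ as small as we wish. Hence it satisfies equation 6.3 everywhere. By part 1, it is good at every nonzero point.

Suppose first that $a+n>\frac12+(n-1)\beta$. Let $\chi$ be a smooth cutoff equal to 1 near zero, and put $\psi=\chi-\chi(2\,\cdot)$. A partition of unity shows that $\psi h\in\mathcal W$. By homogeneity,
$$\widehat{\chi h}(\xi)=\sum_{j\ge0}2^{-j(a+n)}\widehat{\psi h}(2^{-j}\xi).$$
Since $\langle2^{-j}t\rangle\ge2^{-j}\langle t\rangle$, a convergent geometric series gives equation 6.2.

In the other case, $h$ is degenerate, say $\partial_{v_1}\cdots\partial_{v_k}h=0$. Change signs so that all $v_i$ lie in one open half-space bounded by a hyperplane through zero. Integrating gives $\Delta_{v_1}\cdots\Delta_{v_k}h=0$. Thus $h$ is a finite combination of translates $h(\cdot+v)$ with $v\ne0$, and each of them is good at zero.

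**Part 3. The boundary.** Let $x\in\partial U$ and $\Gamma=\bigcup_{t>0}t(U-x)$. This is an open convex cone that does not contain zero. For small $y\in U-x$, the function $f(x+y)$ agrees with a spline $h$ on $\Gamma$ whose knots pass through zero.

From each face of this arrangement that meets $\Gamma$, choose a vector $v\in\Gamma$. As in lemma 8, $\prod_v\partial_v^{m+1}h=0$ on $\Gamma$. Since $\Gamma$ is a convex cone, also $\prod_v\Delta_{\tau v}^{m+1}h=0$ on $\Gamma$ for every $\tau>0$. For small $\tau$, this expresses $f$ near $x$ as a finite sum
$$\sum_jc_jf(\cdot+u_j),\qquad x+u_j\in U.$$
The sum is a spline on a full neighborhood of $x$, and it is good at $x$.

Finally, cover $\overline U$ by finitely many of these interior and boundary neighborhoods. Glue the local extensions with a piecewise polynomial $C^k$ partition of unity, such as tensor-product B-splines on a fine grid. For large $k$, the result is tame and belongs to $\mathcal W$. ∎

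**Theorem 5 (Exponent of a spline).** *For every spline $f$ on a bounded convex open set $U$ and every admissible $\sigma$, equation 1.3 holds with $\gamma=\gamma_*(f)$. If $\gamma_*<\infty$, then*
$$cN^{-\gamma_*}\le E_N^*(f,U)\le E_N^\sigma(f,U)\le N^{-\gamma_*+o(1)}.\tag{6.4}$$

*Proof.* The lower bound is lemma 8. For the upper bound, take $F$ from lemma 9. Equation 6.2 gives $e_R(\theta)\le C\sum\prod_i\langle Rv_i\cdot\theta\rangle^{-\beta}$. For $u>1/\beta$, independence of the $v_i$ yields
$$R^{n-1}\int_\Theta e_R^u\,d\theta\le\frac CR\sum\int_{|\xi|\le CR}\prod_i\langle v_i\cdot\xi\rangle^{-\beta u}d\xi\le C.$$
Since also $e_R\le CR^{-1/2}$, the series defining $p(F)$ converges for every larger exponent. Thus $p(F)\le1/\beta$ and $\gamma(F)\ge\beta-1/2$. Apply theorem 2 and let $\beta\uparrow\gamma_*+1/2$. ∎

### 6.4 Continuity Restriction

For a knot $l$, let $l^+$ be one of its open half-spaces.

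**Definition 6 (Continuity restriction).** A spline obeys the *continuity restriction* if its jump across each knot $l$ is the same polynomial $p_l$ along all of $l\cap U$. Here a jump means the difference of the two adjacent polynomial pieces. Equivalently,
$$f=p_0+\sum_lp_l\mathbf 1_{l^+}.\tag{6.5}$$

Where two knots cross, let $s_1,\dots,s_4$ be the pieces in cyclic order. The restriction reads $s_3=s_2+s_4-s_1$. It extends to arbitrary splines the smooth-continuity restriction that Huang (2025) formulated for $C^{m-1}$ splines of degree $m$.

**Theorem 6 (Role of the continuity restriction).** *For a spline $f$, the following are equivalent.*

- *(a) $f$ obeys the continuity restriction.*
- *(b) For logistic and tanh units, $E_N^\sigma(f,U)\le Ce^{-c\sqrt N}$.*
- *(c) $E_N^*(f,U)$ decays faster than every power of $N$.*
- *(d) $\gamma_*(f)=\infty$.*

*Proof.* Assume (a). In coordinates with $l^+=\{t>0\}$, the term $p_l\mathbf 1_{l^+}$ is a combination of functions $y^\iota t_+^a$, where $t_+^0=\mathbf 1_{t>0}$. As in equation 5.1, each is a multiple of $\partial_s^\iota(t+s\cdot y)_+^{a+|\iota|}$ at $s=0$. When $a=|\iota|=0$, use $\partial_tt_+$ instead.

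Difference quotients with step $\varepsilon^2$ give $L^2$ error $O(\varepsilon)$. They use a fixed number of truncated powers of positive degree, with coefficients at most $\varepsilon^{-C}$. The polynomial $p_0$ is a combination of powers of linear forms and costs a fixed number of units. Lemma 1 now gives (b).

Clearly (b) implies (c), and (c) implies (d) by lemma 8.

Assume (d), and take a point $x$ with $q(x)=2$. Then $f_x$ is degenerate. Fix a knot $l=\mathbb Rv$ in the plane $V_x$. Let $p^+$ and $p^-$ be the jumps across its rays through $v$ and $-v$.

The function $h=f_x-p^+\mathbf 1_{l^+}$ is degenerate too. Thus $\partial_v^k\mathcal D'h=0$, where $\mathcal D'$ is a product of derivatives transverse to $l$. We may take the order of $\mathcal D'$ to exceed $m$. Near $v$, the function $h$ is a polynomial, so $\mathcal D'h=0$ there. Being polynomial in the direction $v$, the distribution $\mathcal D'h$ vanishes on a whole strip around $l$. Consequently,
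$$\mathcal D'\big((p^--p^+)\mathbf 1_{l^+}\big)=0\qquad\text{near }-v.$$
If a distribution vanishes on one side of $l$ near a point and has a zero transverse derivative there, it vanishes near that point. Removing the factors of $\mathcal D'$ one at a time gives $p^-=p^+$.

This holds at every point of every face of codimension two. So neighboring $(n-1)$-dimensional faces in a knot have the same jump polynomial. A knot meets $U$ in a convex set, so any two such faces are joined by a chain of neighbors. This proves (a). ∎

### 6.5 Examples

**Corollary 2.** *Equation 6.4 holds with the following exponents.*

| Target | $\gamma_*$ |
|---|---|
| Indicator of a compact convex $n$-dimensional polytope in $U$ | $n/(2n-2)$ |
| Nonzero continuous piecewise linear function with compact support in $U$ | $(n+2)/(2n-2)$ |
| $\max(x_1,\dots,x_n)$ on $(0,1)^n$, $n\ge3$ | $(n+1)/(2n-4)$ |

*Proof.* The quotient in equation 6.1 increases with $\alpha$ and decreases with $q$. Continuity of $f$ forces $\alpha\ge1$.

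A distribution supported in a pointed convex cone and annihilated by some $\partial_v$ is zero. So a nonzero conic spline with such support is not degenerate. In the first two cases, a vertex of the convex hull of the support therefore gives $q=n$, with $\alpha=0$ and $\alpha=1$ respectively.

For the maximum, $q\le n-1$, with equality on the diagonal. Up to a linear function and a change of coordinates, the conic spline there is $\max(0,y_1,\dots,y_q)$. The operator $\partial_1\cdots\partial_q(\partial_1+\dots+\partial_q)$ sends it to $\pm\delta_0$, so $\alpha=1$. ∎

## 7 Summary for Black Box

The proofs give the following account of how a wide two-layer network can best use its units on a tame target.

**I. Knots are cheap.** A polynomial jump along a whole hyperplane costs $O(\log^2(1/\varepsilon))$ logistic units.

**II. Directions determine the width.** At each frequency scale, $N$ units capture the energy of only $O(N)$ tubes, whatever their activation functions are.

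**III. The activation function does not change the exponent.** Every projection of a tame target has boundedly many singular points. So any admissible activation function reproduces a tube with $N^{o(1)}$ units.

**IV. The exponent is rational.** It is determined by the integrability threshold of the constructible function in equation 3.6.

**V. The continuity restriction separates two regimes.** A spline that obeys it has root-exponential logistic approximation. Every other spline has the algebraic rate in equation 6.1.

## 8 Discussion

The worst-case advantage of specially designed activation functions disappears on the targets of theorems 3, 4 and 5. The smoothness of $\sigma$ matters here: $x_1^2$ is a single ridge function, but ReLU networks approximate it only at an algebraic rate. The rationality of $\gamma$ has an analogue in the learning coefficients of Watanabe (2009), which govern dependence on sample size for a fixed model.

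Several questions remain open. We have not determined the factors $N^{o(1)}$, and we do not claim that $e^{-c\sqrt N}$ is optimal. Theorem 4 leaves the exceptional cubes undecided, although theorem 5 covers them for splines. The proofs use the $L^2$ norm and impose no bound on the weights.

The lower bounds apply to every training algorithm. Whether back-propagation attains them is not addressed here.
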